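# Digitized Random Sets: an Inverse Problem, plus the Information Lost in Sampling a Boolean Model of Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boolean model of balls in $\mathbb R^d$, $d\ge2$, with germs in a large cube $B$, is observed on a lattice of mesh $a$. The radii take finitely many known values, at least two. The germ intensities are Lipschitz functions lying between two arbitrary positive constants. We show that the statistical cost of digitization is governed by $\varepsilon=a^{d/(d+1)}$. The visible grains can be recovered from the pixels if and only if $|B|\varepsilon\to0$. The same condition is necessary and sufficient for the pixels to be an asymptotically sufficient statistic over this class of intensities. For any two distinct models with constant intensities, digitization lowers the relative entropy by $|B|\varepsilon^{1+o(1)}$, uniformly in the size of $B$. No low-density assumption is made.

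**Keywords:** Boolean Model, Discrete Random Sets, Digitization, Sufficiency, Hypothesis Testing

## 1 Introduction

The *Boolean model* is a union of grains attached to the points of a Poisson process. It is defined in the continuum, but it reaches the statistician as an array of black and white pixels [10]. Sidiropoulos, Baras and Berenstein [11, 12] responded by working on the lattice from the start. They obtained the probability mass function of a discrete Boolean model by Möbius inversion, and proposed to test hypotheses by reading germs and radii off the morphological skeleton. They also conceded that a lattice description may miss the fine structure of the physical set. This leaves two questions. How fine must the lattice be before germs and radii can be read from it? How much information about the model stays behind in the continuum?

Work on digitized Boolean models has concentrated on the bias of particular local estimators [4, 13]. Encoding of the set in Hausdorff distance is studied in [1], and the likelihood of the continuous image in [8]. We know of no earlier quantitative comparison of the continuous and digital likelihoods.

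We answer both questions for balls with finitely many radii, at least two. Pixels have size $a$, so one might expect a loss of order $a$ per unit volume. The true exponent is $d/(d+1)$, which is $2/3$ in the plane. A grain that protrudes a distance $t$ into a corner between other grains shows a patch of diameter about $t$. In the continuum, the curvature of this patch reveals the radius. But changing the radius alters the image only on a set of volume $t^{d+1}$, which seldom contains a pixel if $t\ll a^{d/(d+1)}$.

Most of the work goes into showing that nothing else costs more. The main obstacle is the hidden grains, whose conditional law couples distant parts of the image. We first treat the inverse problem (Theorem 1), then sufficiency (Theorem 2), and finally hypothesis testing in windows of any size (Theorem 3).

## 2 Boolean model fundamentals

Fix $d\ge2$, radii $0<r_1<\dots<r_m=1$ with $m\ge2$, and numbers $0<\underline\lambda<\overline\lambda$. Let $B=[0,L]^d$, $L\ge21$. Positive constants $c,C,C_0,\dots$ may depend on $d$, the radii, $\underline\lambda$ and $\overline\lambda$, but never on $B$ or $a$. The mesh $a$ is always below such a constant, and

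$$\varepsilon=a^{d/(d+1)}.$$

A *grain* $b$ is a closed ball with germ $y_b\in B$ and radius $r_b\in\{r_1,\dots,r_m\}$. Put $f_b(x)=|x-y_b|-r_b$. A *configuration* $\Psi$ is a finite set of grains, and $[\Psi]$ is its union.

**Definition 1** Let $\Theta$ be the set of functions $\lambda(b)$ with values in $[\underline\lambda,\overline\lambda]$ that are 1-Lipschitz in the germ. Under $P_\lambda$, let $\Psi$ be a Poisson process of grains with intensity $\lambda$. The **continuous image** is $X=[\Psi]$, and the **digital image** is $X_a=X\cap a\mathbb Z^d$. Points of $a\mathbb Z^d$ are *pixels*. They are *black* if they belong to $X$, and *white* otherwise.

The images are not clipped to $B$. The set $X_a$ is a discrete random set in the sense of [11], although its germs are off the lattice.

**Definition 2** A configuration is **degenerate** if, at some point, the normals of the spheres through that point are linearly dependent. Its **margin** is the largest $\tau\in[0,r_1]$ such that moving each germ by less than $\tau$ in $\mathbb R^d$ cannot make it degenerate. A grain is **visible** if some point of its sphere lies in no other grain, and **hidden** otherwise.

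**Lemma 1** *Parts (a) and (b) concern a configuration with margin $\tau>0$.*

*(a) Given numbers $\sigma_b\in\{0,1\}$, there is a smooth flow of speed at most $5\sqrt d/\tau$ along which each $f_b$ grows at rate $\sigma_b$ whenever $|f_b|\le\tau/2$.*

*(b) If $|f_b(x)|\le\tau/8$, and $f_{b'}(x)\ge-\tau/8$ for all $b'$, then some point of $\partial b$ is at distance at least $\tau/2$ from all other grains.*

*(c) If $N\ge1$ germs are independent and uniform in a ball of fixed radius, then $P(\tau\le s)\le CN^{d+1}s$.*

**Proof:** (a) Fix $x$, and consider the unit vectors $n_b=\nabla f_b(x)$ with $|f_b(x)|\le\tau/2$. Suppose that $w=\sum\alpha_bn_b$ has length less than $\tau/4$, where $\sum\alpha_b^2=1$. Normalizing the vectors $n_b-\alpha_bw$ gives dependent unit vectors $n_b'$ with $|n_b'-n_b|<\tau/2$. Moving the germs to $x-r_bn_b'$ then contradicts the definition of $\tau$.

Hence there are at most $d$ vectors $n_b$, and the equations $\langle v,n_b\rangle=\sigma_b$ have a solution with $|v|\le4\sqrt d/\tau$. It extends to a smooth solution near $x$. A partition of unity joins these local solutions.

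(b) Project $x$ radially onto $\partial b$. Then follow the flow for time $\tau$, with $\sigma_b=0$ and all other rates equal to one.

(c) Every degeneracy involves some $j$ grains, $2\le j\le d+1$. Their germs are determined by a common point and $j$ dependent normals. They therefore form a semialgebraic set of dimension at most $d+(j-1)(d-1)+(j-2)=jd-1$, which lies in an algebraic hypersurface of $\mathbb R^{jd}$. Within a fixed ball, the $s$-neighborhood of such a hypersurface has volume $O(s)$ [14]. Sum over the choices of grains. $\square$

Thus $\Psi$ is almost surely nondegenerate, and we ignore the exceptional null set. Write $\Psi=V\cup\Pi$, with $V$ visible and $\Pi$ hidden. By (b), $\partial X$ lies on the visible spheres. Consequently $X$ determines $V$, and the **residual** $X\setminus[V]$ is a union of components of $\mathbb R^d\setminus[V]$.

Let $\mathcal F(X)$ be the family of configurations that lie inside $X$ and cover its residual. Let $\mu(dX)$ integrate over $V$ by Lebesgue measure and sum over the finitely many images with that $V$. Write $\lambda^V=\prod_{b\in V}\lambda(b)$, and $\lambda\{\cdot\}$ for the intensity measure. Splitting the Poisson density into visible and hidden factors shows that $X$ has $\mu$-density

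$$p_\lambda(X)=\lambda^V P_\lambda(\mathcal F(X))=\lambda^V e^{-\lambda\{b:\,b\not\subseteq X\}}\,q_\lambda(X).\tag{1}$$

Here $q_\lambda(X)$ is the probability that the Poisson grains contained in $X$ cover the residual. Given $X$, the hidden grains form a Poisson process conditioned on $\mathcal F(X)$. For discs, this description goes back to [8].

## 3 An inverse problem for the digitized model

**Definition 3** For a unit vector $u$, let $\ell(u)$ be the least $s$ such that every translate of the cylinder

$$\{h+tu:\ h\perp u,\ |h|\le s,\ |t|\le s^2\}$$

contains a pixel.

**Lemma 2** *We have $c\varepsilon\le\ell(u)\le C\sqrt a$. If $u$ is uniform on the sphere, then $P(\ell(u)>s)\le C(\varepsilon/s)^{d+1}$.*

**Proof:** A cylinder whose translates all contain pixels has volume at least $a^d$. For $s\le1$ the cylinder contains a ball of radius $s^2$. These facts give the first two bounds.

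Khinchin's flatness theorem [5] states that a convex body missing $a\mathbb Z^d$ admits a nonzero $k\in\mathbb Z^d$ such that $\langle k,\cdot\rangle$ varies by at most $Ca$ on it. So if $\ell(u)>s$, there is such a $k$ with $|k|\le Ca/s^2$ whose component orthogonal to $u$ has length at most $Ca/s$. The probability of this is at most

$$C\sum_{0<|k|\le Ca/s^2}\Big(\frac a{s|k|}\Big)^{d-1}\le \frac{Ca^d}{s^{d+1}}.\qquad\square$$

The scale $\varepsilon$, and this use of flatness, are familiar from the study of the convex hull of the lattice points in a ball [2].

Let $M$ be a large constant, to be fixed in the proof of Proposition 1, and let $R=\sqrt d+8$.

**Definition 4** Two distinct grains are **twins** if

$$\big|\,|y_b-y_{b'}|^2-(r_b-r_{b'})^2\big|\le Ma.$$

For each visible grain of a configuration, minimize $\ell(u)$ over the outward normals at points of its sphere at distance at least $\tau/2$ from the other grains. Let $\ell(\Psi)$ be the largest of these minima, with $\ell(\emptyset)=0$. The configuration is **legible** if it has no twins and $\tau\ge M\ell(\Psi)$.

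For a *site* $z\in\mathbb Z^d$, let $E_z=z+[0,1)^d$, and let $\Psi_z$ consist of the grains with $|y_b-z|\le R$. Only $n\le C|B|$ sites can have $\Psi_z\ne\emptyset$. Define

$$A(\Psi)=\{z:\Psi_z\text{ is not legible}\},\qquad\Delta(\Psi)=\sum_z|\Psi_z|\,\ell(\Psi_z).$$

**Lemma 3** *For $\lambda\in\Theta$, we have $P_\lambda(z\in A(\Psi))\le C\varepsilon$ and $E_\lambda\Delta\le C|B|\varepsilon$.*

**Proof:** Put $N=|\Psi_z|$. The law of $\Psi_z$ has density at most $C^{N+1}$ with respect to the unit-intensity process with germs in the whole ball of radius $R$ about $z$. It suffices to obtain, for the latter process, conditional bounds that are polynomial in $N$.

Twins occur with probability at most $CN^2(a+a^{d/2})$. Choose an admissible normal on each visible grain, and apply a uniform random rotation about $z$. This preserves the law and the margin, and makes each chosen normal uniform. Lemmas 1(c) and 2 give

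$$P(M\ell(\Psi_z)>\tau\mid N)\le N\,E\big[\min\{1,C(\varepsilon/\tau)^{d+1}\}\mid N\big]\le CN^{d+2}\varepsilon.$$

In the same way, $E[\ell(\Psi_z)\mid N]\le CN\varepsilon$. $\square$

**Proposition 1** *Let $\Psi=V\cup\Pi$ and $\Psi'=V'\cup\Pi'$ have continuous images $X,X'$ and the same digital image. Let $z\notin A(\Psi)\cup A(\Psi')$.*

*(i) Each $b\in V$ with $|y_b-z|\le R-4$ has a partner $b'\in V'$ of the same radius with*

$$|y_b-y_{b'}|\le C_0\min\{\ell(\Psi_z),\ell(\Psi'_z)\},$$

*and conversely. Partners are unique and do not depend on $z$.*

*(ii) $[V'\cup\Pi]\cap E_z=X'\cap E_z$.*

**Proof:** Write $\tau,\ell$ for the margin and scale of $\Psi_z$, and $\tau',\ell'$ for those of $\Psi'_z$. Both margins are at least $c\varepsilon\gg a$. A grain with $|y_b-z|\le R-3$ is at distance more than one from all grains outside $\Psi_z$. It is therefore visible in $\Psi$ exactly when it is visible in $\Psi_z$.

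*Part (i).* Let $b$ be such a visible grain, of radius $r$. Choose a point of $\partial b$, at distance at least $\tau/2$ from the other grains, whose normal $u$ satisfies $\ell(u)\le\ell$. Take this point as origin. Put $s=k\ell(u)$, with $k\ge8$ to be chosen. If $M\ge8k$, the black pixels within $2s$ of the origin are exactly those in $b$. The $O$-constants below do not depend on $k$.

Let $h\perp u$ and $|h|\le s$. Place the cylinder of Definition 3 just below, and then just above, the part of $\partial b$ over $h$. This gives a black pixel $x^-(h)$ and a white pixel $x^+(h)$. Their projections on $u^\perp$ are within $s/k$ of $h$, and their heights are $-|h|^2/(2r)+O(s^2/k)$. There is also a white pixel within $\sqrt d\,a$ of $su$.

Fix $e\perp u$ with $|e|=s/2$. Let $b'\in\Psi'$, of radius $r'$, contain one of $x^-(0),x^-(e),x^-(-e)$. Then $b'\in\Psi'_z$, and $b'=\{g\le0\}$, where

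$$g(x)=\alpha+\langle\xi,x\rangle+\frac{|x|^2}{2r'},\qquad\xi=-\frac{y_{b'}}{r'}=O(1),\qquad\alpha=\frac{r'}2(|\xi|^2-1).$$

Let $\xi_\perp$ be the projection of $\xi$ on $u^\perp$. If it is nonzero, compare $g$ at the black pixel with $g$ at $x^+(-s\xi_\perp/|\xi_\perp|)$. This gives $s|\xi_\perp|/4\le O(s^2)$, so $\xi_\perp=O(s)$. The signs of $g$ at the black pixel and at $x^+(0)$ now give $\alpha=O(s^2)$. Hence $|\xi|=1+O(s^2)$ and $\xi=\pm u+O(s)$. The white pixel near $su$ forces the plus sign.

Any two grains satisfying these estimates are twins, once $M$ is large in terms of $k$, because $s^2\le Ck^2a$. So a single grain $b'$ contains all three black pixels, and no other grain of $\Psi'$ contains any of them. Moreover,

$$g(x^\pm(h))=\alpha+\langle\xi_\perp,h\rangle+\frac{|h|^2}2\Big(\frac1{r'}-\frac1r\Big)+O(s^2/k).$$

Take the second difference over $h=-e,0,e$. It is negative with black ends and a white center, and positive with white ends and a black center. Thus $|1/r'-1/r|=O(1/k)$.

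Fix $k$ so large that this forces $r'=r$. Then $|y_b-y_{b'}|\le C_0\ell$. Lemma 1(b), applied at $x^-(0)$, shows that $b'$ is visible in $\Psi'_z$.

If $|y_b-z|\le R-4$, the same argument applies to $b'$. It yields a grain of $\Psi$, of radius $r$, with germ within $C_0\ell'$ of $y_{b'}$. For large $M$ this grain is $b$, since otherwise it would be a twin of $b$. The absence of twins also gives uniqueness and independence of $z$.

*Part (ii).* Take $M>8\sqrt d\,C_0$. We first claim that, within distance two of $E_z$, the boundary of $[\Pi]$ lies in $[V']$. Otherwise some point outside $[V']$ lies on a hidden sphere of $\Psi$ and in the interior of no hidden grain. By (i), every $b\in V$ has $f_b\ge-C_0\ell\ge-\tau/8$ at this point. Lemma 1(b) then makes the hidden grain visible, a contradiction.

Now let $x\in E_z\setminus[V']$. Follow the flow of $\Psi'_z$, with all rates equal to one, for time $\tau'/(5\sqrt d)$, and then go straight to a nearest pixel $x^*$. This path avoids $[V']$ and stays within distance two of $E_z$. So membership in $X'$ and membership in $[\Pi]$ are both constant along it.

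The distance from $x^*$ to $[V']$ is at least $\tau'/(6\sqrt d)>C_0\ell'$, so $x^*\notin[V]$. Since the digital images agree, $x^*\in X'$ exactly when $x^*\in[\Pi]$. The same therefore holds for $x$. $\square$

Next we construct continuous images that the lattice cannot tell apart.

**Proposition 2** *Fix two of the radii, $r'<r$. There is a family of pairs $(\Psi^1,\Psi^2)$, indexed by a measure space of mass at least $c\varepsilon$, with the following properties. Each configuration has a bounded number of grains, all contained in the ball of radius three about the origin. Each of the two induced measures on configurations is at most $C$ times Lebesgue measure. The images $X^1\subseteq X^2$ satisfy:*

1. *They have the same digitization.*
2. *Their visible grains agree except for one, of radius $r'$ in $X^1$ and $r$ in $X^2$.*
3. *The grains contained in $X^2$ but not in $X^1$ have measure $O(\varepsilon)$.*
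4. *The residual of $X^2$ is empty.*

*We may also impose either of the following conditions:*

*(I) The residual of $X^1$ is empty.*

*(II) The residual of $X^1$ is nonempty, and the grains inside $X^1$ that contain it have measure at least $c$.*

**Proof:** Rescale so that $r=1$. Choose a sufficiently dense, generic, finite set of unit vectors $n_i$. The polytope $\mathcal P=\{x:\langle x,n_i\rangle\le1/2\text{ for all }i\}$ is then simple, and its points have norm less than $\min\{1,1/(2r')\}$. Call the unit balls with germs $n_i$ the *wall*. The inversion $x\mapsto x/|x|^2$ maps $\mathcal P\setminus\{0\}$ onto the set of nonzero points outside the open wall balls.

Let $v$ be the image of a vertex of $\mathcal P$ farthest from the origin, and let $u_0=v/|v|$. Then $\max\{1,2r'\}<|v|<2$, and the open wall balls cover $\{0<|x|<|v|\}$. Exactly $d$ spheres meet at $v$, with independent normals. The norm strictly decreases, to first order, along each edge leaving the farthest vertex. Inversion is conformal, so the tangent cone of the uncovered set at $v$ satisfies

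$$\langle x,u_0\rangle\ge c|x|.\tag{2}$$

This cone also contains $u_0$ in its interior.

The unit ball with outward normal $u_0$ at $v$ lies in $\{|x|<|v|\}\cup\{v\}$ and contains the origin in its interior. The corresponding ball of radius $r'$ misses the origin.

Multiply the wall germs by $1-\delta$ in case (I), and by $1+\delta$ in case (II), with $\delta$ a small constant. In case (I) the ball $|x|\le1-\delta$ is covered by the open wall balls, since $\max_i\langle x,n_i\rangle\ge|x|/2$. In case (II) a small hole opens at the origin. In both cases add a unit grain centered at the origin. It is hidden, and it covers the hole if there is one.

Let all these germs vary in small fixed neighborhoods, with $v$ following the corner. Let the unit vector $u$ vary near $u_0$, and let $0<t<\kappa\varepsilon$. Complete $\Psi^1$ and $\Psi^2$ with a *probe*, of radius $r'$ and $1$ respectively, having outward normal $u$ at $v+tu$. The maps from $(t,u)$ to the probe germs have Jacobians bounded above and below. The probe is visible at $v+tu$, and each wall grain is visible at its outermost point. The hole lies inside the large probe and outside the small one. This gives properties 2 and 4, and (I) or (II).

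By compactness, the part of the large probe outside the other grains lies near $v$. By (2), it lies within $Ct$ of $v$. So $X^2\setminus X^1$ lies between two tangent spheres, within $Ct$ of their point of contact. Its volume is at most $Ct^{d+1}\le C\kappa^{d+1}a^d$.

Take a common translation of all the grains, ranging over a small fixed ball, as one of the parameters. The proportion of translations for which $X^2\setminus X^1$ contains a pixel is at most $C\kappa^{d+1}$. Choose $\kappa$ to make this at most $1/2$, and discard these translations. This gives property 1.

Finally, a grain inside $X^2$ but not inside $X^1$ comes within $Ct$ of $v$, and omits the uncovered point $v+2tu$. Its sphere thus passes within $Ct$ of $v$, which gives property 3. $\square$

To use these pairs, choose at least $c|B|$ points $z_i$ whose balls of radius ten are disjoint and lie in $B$. Call $z_i$ **isolated** if all pixels with $5\le|x-z_i|\le9$ are white. In that case there are no germs in this shell. The grains with germs inside it form an **island** $X_i$, which is determined by $X$.

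Given $X_a$, the islands are independent. Each is the union of the Poisson grains with $|y_b-z_i|<5$, conditioned on its own digitization. Suppose that $F\ge0$ satisfies $F(X^1)+F(X^2)\ge\delta$ for all pairs of Proposition 2, translated to $z_i$. Restrict to the event that the germs within distance ten of $z_i$ form exactly one of these configurations. We obtain

$$E_\lambda[F(X_i);\ z_i\text{ isolated}]\ge c\delta\varepsilon,\qquad\lambda\in\Theta.\tag{3}$$

**Theorem 1** *There is a rule, not depending on $\lambda\in\Theta$, that recovers from $X_a$ all the visible grains and no others, with exact radii and with germs correct to within $C\sqrt a$, with probability at least $1-C|B|\varepsilon$. Conversely, even if $\lambda$ is known and germs need only be correct to within distance one, every rule succeeds with probability at most $\exp(-c|B|\varepsilon)$.*

**Proof:** Return the visible grains of any $\Psi'$ that has the observed digital image and $A(\Psi')=\emptyset$, if one exists. By Proposition 1, this succeeds whenever $A(\Psi)=\emptyset$. Apply Lemma 3.

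A successful rule finds the number of visible grains of radius $r_1$ in every island. Let $h_i$ be the conditional probability, given $X_a$, that this number differs from its conditional mode. Put $h_i=0$ if $z_i$ is not isolated. The $h_i$ are independent, and $Eh_i\ge c\varepsilon$ by (3) with $r'=r_1$. The probability of success is at most $E\prod_i(1-h_i)\le\exp(-c|B|\varepsilon)$. $\square$

## 4 Statistical inference from the digitized model

We measure the failure of sufficiency as in Le Cam [7]. Here $\|\cdot\|$ denotes total variation distance.

**Definition 5** The **insufficiency** of the digital image is

$$\eta=\inf_\nu\ \sup_{\lambda\in\Theta}\ E_\lambda\big\|P_\lambda(X\in\cdot\mid X_a)-\nu(\cdot\mid X_a)\big\|,$$

where $\nu$ ranges over Markov kernels that do not depend on $\lambda$.

**Theorem 2** $\quad c\min\{1,|B|\varepsilon\}\le\eta\le C\min\{1,|B|\varepsilon\}.$

**Proof:** *Upper bound:* Fix a possible digital image $K$. Draw $\Psi$ and $\Psi'$ independently from $P_\lambda(\cdot\mid X_a=K)$ and $P_{\lambda'}(\cdot\mid X_a=K)$. On the event $A(\Psi)=A(\Psi')=\emptyset$, consider the map

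$$(V\cup\Pi,\ V'\cup\Pi')\longmapsto(V'\cup\Pi,\ V\cup\Pi').$$

By Proposition 1(ii), it exchanges the two continuous images. It is therefore injective and preserves Lebesgue measure. By (i) and the Lipschitz condition, it multiplies the joint density by at least $e^{-C\Delta(\Psi)}$. Hence

$$\big\|P_\lambda(X\in\cdot\mid K)-P_{\lambda'}(X\in\cdot\mid K)\big\|\le\beta(\lambda,K)+\beta(\lambda',K),$$

where $\beta(\lambda,K)=E_\lambda[\mathbf 1\{A(\Psi)\ne\emptyset\}+C\Delta\mid X_a=K]$.

Choose $\lambda_K$ to minimize $\beta(\cdot,K)$ to within $\varepsilon$, and let $\nu(\cdot\mid K)$ be the conditional law under $\lambda_K$. Lemma 3 gives

$$\eta\le2\sup_\lambda E_\lambda\beta(\lambda,X_a)+\varepsilon\le C|B|\varepsilon.$$

*Lower bound:* Start from the constant intensity $\underline\lambda$, and take independent fair bits $\omega_i$. If $\omega_i=1$, raise the intensity of radius $r_m$ by $\min\{1,\overline\lambda-\underline\lambda\}$ within distance three of $z_i$. Let the increment fall linearly to zero at distance four. The resulting intensity belongs to $\Theta$.

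Given $X_a$, the pairs $(\omega_i,X_i)$ at isolated points are independent. Let $1-h_i$ be the Hellinger affinity between the conditional law of this pair and the product of its marginals. Explicitly,

$$h_i=\tfrac12E\Big[\sum_{j=0}^1\Big(\sqrt{P(\omega_i=j\mid X)}-\sqrt{P(\omega_i=j\mid X_a)}\Big)^2\ \Big|\ X_a\Big].$$

Put $h_i=0$ at the other points. The $h_i$ are independent.

Use case (I) of Proposition 2 with $r=r_m$. By (1), the posterior odds of $\omega_i=1$ are bounded above and below on these islands, and they differ between $X^1$ and $X^2$ by a factor of at least $1+c$. Thus $Eh_i\ge c\varepsilon$, by (3).

The distance from a joint law to any product law that shares one of its marginals is at least half its distance to the product of both marginals. Also, total variation is at least one minus the affinity. Applying these facts to the law of $(\omega,X)$ given $X_a$,

$$\eta\ge\tfrac12\Big(1-E\prod_i(1-h_i)\Big)\ge\tfrac12\big(1-e^{-c|B|\varepsilon}\big).\qquad\square$$

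**Remark:** When $|B|\varepsilon\to0$, every procedure based on $X$, with bounded loss, can thus be imitated from $X_a$ with a uniformly vanishing change in risk. For an $N\times N$ planar image, the condition says that the radii, measured in pixels, are much larger than $N^{3/4}$.

### 4.1 Exchange of hidden grains as a method of bounding the loss in hypothesis testing

Consider testing $\lambda$ against $\lambda'$. Let $\mathcal D$ and $\mathcal D_a$ be the relative entropies of $P_\lambda$ with respect to $P_{\lambda'}$, based on $X$ and on $X_a$. By Stein's lemma, they are the optimal error exponents for tests on independent images.

The next theorem places no upper limit on $|B|$. Illegible sites may now be numerous, and the observed image may be very atypical under $\lambda'$.

**Theorem 3** *(a) For every $\gamma>0$ there is a constant $C_\gamma$ such that, for all $\lambda,\lambda'\in\Theta$,*

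$$\mathcal D-\mathcal D_a\le C_\gamma|B|\,\varepsilon^{1-\gamma}.$$

*(b) If $\lambda\ne\lambda'$ both depend only on the radius, then*

$$\mathcal D-\mathcal D_a\ge c|B|\,\varepsilon$$

*for small $a$. Here $c$ and the range of $a$ depend on $\lambda,\lambda'$, but not on $B$.*

**Proof:** *Lower bound:* Let $\Lambda$ and $\Lambda_a$ be the log-likelihood ratios of an island and of its digitization. Put $\psi(t)=t+e^{-t}-1\ge0$. The chain rule and the conditional independence of the islands give

$$\mathcal D-\mathcal D_a\ge\sum_iE_\lambda[\psi(\Lambda-\Lambda_a);\ z_i\text{ isolated}].$$

Write $g=\log(\lambda/\lambda')$. By (1), the pairs of Proposition 2 satisfy

$$\Lambda(X^2)-\Lambda(X^1)=g(r)-g(r')-\log\frac{q_\lambda(X^1)}{q_{\lambda'}(X^1)}+O(\varepsilon).$$

If $g$ is not constant, choose radii with $g(r)\ne g(r')$ and use case (I), where the logarithm vanishes.

If $g$ is constant, use case (II). The denser process is the sparser one together with independent extra grains. With probability at least $c$, the sparser one has no grain in $X^1$, while an extra grain inside $X^1$ covers the residual. The two values of $q$ therefore differ by at least $c$.

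In both cases $|\Lambda(X^2)-\Lambda(X^1)|\ge c$, while $\Lambda_a$ is the same for the two images. Now apply (3).

*Upper bound:* Let $e^{-w_z(X)}$ be the probability that Poisson grains of intensity $\underline\lambda$, contained in $X$, cover the part of the residual in $E_z$. The variable $w_z$ depends only on $\Psi_z$. We need a bound on its tail.

**Lemma 4** *There is $\kappa>0$ such that $E_\lambda e^{\kappa w_z}\le C$ for all $\lambda\in\Theta$.*

**Proof:** Let $k\ge2$. At most $k$ spheres divide space into at most $Ck^d$ regions, and balls cut at most $(j+1)^{d+1}$ subsets out of $j$ points [9]. Choose one point in each region. It follows that, for a given visible set, at most $k^{Ck}$ images can be formed with at most $k$ grains.

Apply (1) to the process $\Psi_z$ with intensity $\underline\lambda$. Its covering probability is at most $e^{-w_z}$. On $\{|\Psi_z|\le k\}$, changing the intensity to $\lambda$ costs a factor of at most $C^k$. Thus

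$$P_\lambda(w_z>t)\le P_\lambda(|\Psi_z|>k)+k^{Ck}e^{-t}\le Ck^{-k/2}+k^{Ck}e^{-t}.$$

Take $k\log k$ to be a small multiple of $t$. $\square$

*Step 1: costs.* Let $\chi$ be the number of sites within distance $2R$ of a given site. The sites split into $\chi$ classes, within each of which the $\Psi_z$ are independent. Fix a large $p$ and an integer $J\ge2p\chi/\kappa$. Let $N_z$ count the germs in $E_z$, and put

$$C_1=\log(\overline\lambda/\underline\lambda),\qquad v_z=C_1N_z+w_z/J.$$

Hölder's inequality and Lemma 4 give, for every finite set $F$ of sites,

$$E_\lambda\exp\Big(p\sum_{z\in F}v_z\Big)\le C_p^{|F|}.\tag{4}$$

Write $S^+$ for the set of sites within distance $(2J+1)R$ of $S$. With $z$ ranging over the $n$ relevant sites, define

$$t=\frac1p\log\frac1a,\qquad T=\sum_z\Big(\sum_{y\in\{z\}^+}v_y-t\Big)_+,\qquad\Phi=C_2\Delta+T+\Big(t+\log\frac1a\Big)|A(\Psi)|,$$

where $C_2$ is a large constant. By (4), $E_\lambda T\le C_p|B|a$. With Lemma 3, this gives

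$$E_\lambda\Phi\le C_p|B|\varepsilon\log(1/a).\tag{5}$$

For every set $S$ of relevant sites, we also have

$$\sum_{y\in S^+}v_y\le t|S|+T.\tag{6}$$

*Step 2: the exchange.* Fix images $X,X'$ with the same digitization $K$, and fix sets $A,A'$ of relevant sites. Consider all $\Pi\in\mathcal F(X)$ and $\Pi'\in\mathcal F(X')$ for which $\Psi=V\cup\Pi$ and $\Psi'=V'\cup\Pi'$ satisfy $A(\Psi)=A$ and $A(\Psi')=A'$. Put $S=A\cup A'$.

For $1\le j\le J$, let $U_j$ be the $2Rj$-neighborhood of $S$ in $\mathbb R^d$. Its *seam* consists of the sites $y$ for which $E_y$ is within distance one of both $U_j$ and its complement. The $J$ seams are disjoint subsets of $S^+$. Hence some $U=U_j$ has a seam $\Sigma$ with

$$\sum_{y\in\Sigma}\big(w_y(X)+w_y(X')\big)\le\frac1J\sum_{y\in S^+}\big(w_y(X)+w_y(X')\big).\tag{7}$$

This choice does not depend on $\Pi,\Pi'$. Exchange the hidden grains whose germs lie in $U$:

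$$\tilde\Pi=\Pi'|_U\cup\Pi|_{U^c},\qquad\tilde\Pi'=\Pi|_U\cup\Pi'|_{U^c}.$$

This map preserves Lebesgue measure. Put $\tilde\Psi=V'\cup\tilde\Pi$ and $\tilde\Psi'=V\cup\tilde\Pi'$.

By Proposition 1(ii), the grains of $\tilde\Pi$ lie inside $X'$. They cover its residual outside the seam cubes. Indeed, a cube off the seam is met either only by grains with germs in $U$, in which case $\Pi'$ covers its residual, or only by grains with germs outside $U$, in which case (ii) applies. The same holds for $\tilde\Pi'$ and $X$. Since $\tilde\Psi$ agrees with $\Psi'$ on $U$, we have $A'\subseteq A(\tilde\Psi)$.

Every visible grain with germ outside $U$ has a partner. The function $g=\log(\lambda/\lambda')$ is Lipschitz and bounded by $C_1$. Therefore

$$\lambda^\Psi(\lambda')^{\Psi'}\le\lambda^{\tilde\Psi}(\lambda')^{\tilde\Psi'}\exp\big(C_2\Delta(\Psi)+C_1N_U(\Psi)+C_1N_U(\tilde\Psi)\big),\tag{8}$$

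where $N_U$ counts the germs in $U$.

*Step 3: repairing the seam.* Let $I$ be the integral of $e^{-\Phi(\Psi)}$ times the two Poisson densities, over the pairs $(\Pi,\Pi')$ of Step 2. Define $\mathcal F_\Sigma$ as we defined $\mathcal F$, but with no covering requirement in the seam cubes. By (6) and (8),

$$I\le a^{|A|}e^{t|A'|}\exp\Big(-\frac1J\sum_{y\in S^+}w_y(X)\Big)\,(\lambda')^VP_{\lambda'}(\mathcal F_\Sigma(X))\ \lambda^{V'}E_\lambda\big[W;\ \tilde\Pi\in\mathcal F_\Sigma(X')\big].$$

Here $\tilde\Pi$ now denotes a Poisson process, and $W=e^{C_1N_U(\tilde\Psi)}\mathbf 1\{A'\subseteq A(\tilde\Psi)\}$.

We use the Harris inequality, which says that increasing functions of a Poisson process are positively correlated [6]. Condition on the event that all grains lie inside $X'$, and on the grains that meet no seam cube. The remaining grains have germs more than $R$ from $S$, so they do not affect the indicator in $W$. Both $W$ and the covering events are therefore increasing in them. The residual in a seam cube $E_y$ is covered with conditional probability at least $e^{-w_y(X')}$.

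We may thus replace $\mathcal F_\Sigma(X')$ by $\mathcal F(X')$ at the cost of a factor $\exp\sum_{y\in\Sigma}w_y(X')$, and likewise for $X$. By (1) and (7),

$$I\le p_{\lambda'}(X)\,p_\lambda(X')\,E_\lambda[G_{A,A'}\mid X'],$$

where

$$G_{A,A'}(\Psi)=a^{|A|}e^{t|A'|}\,\mathbf 1\{A'\subseteq A(\Psi)\}\exp\sum_{y\in(A\cup A')^+}v_y(\Psi).$$

*Step 4: summation.* Put $G=\sum_{A,A'}G_{A,A'}$. Sum over $A,A'$, and integrate over all $X'$ with digitization $K$. This gives

$$p_\lambda(X)\,E_\lambda[e^{-\Phi}\mid X]\,P_{\lambda'}(X_a=K)\le p_{\lambda'}(X)\,P_\lambda(X_a=K)\,E_\lambda[G\mid X_a=K].$$

Take logarithms, average under $P_\lambda$, and use Jensen's inequality twice:

$$\mathcal D-\mathcal D_a\le E_\lambda\Phi+\log E_\lambda G.\tag{9}$$

In each $A'$ choose a maximal subset $A''$ whose mutual distances exceed $2R$. Then $|A'|\le\chi|A''|$, and at most $2^{\chi|A''|}$ sets $A'$ lead to a given $A''$. Independence and Lemma 3 give $P_\lambda(A'\subseteq A(\Psi))\le(C\varepsilon)^{|A''|}$. By Hölder's inequality and (4),

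$$E_\lambda G_{A,A'}\le(C_pa)^{|A|}\big(C_pa^{-\chi/p}\varepsilon^{1-1/p}\big)^{|A''|}.$$

Summing, and enlarging $C_p$,

$$E_\lambda G\le(1+C_pa)^n\big(1+C_pa^{-\chi/p}\varepsilon^{1-1/p}\big)^n.$$

Since $\chi$ does not depend on $p$, part (a) follows from (5) and (9) on taking $p$ large. $\square$

**Remark:** Part (b) includes two models with the same size distribution and different germ densities, which is the kind of test considered in Theorem 2 of [11]. The radius of a barely visible grain matters even there, because it tells us whether a hidden grain is needed to fill a hole.

Exchanging parts of two independent configurations is a standard device for Gibbs measures [3], and choosing the cheapest of several seams is De Giorgi's slicing argument. Here they take the place of a correlation decay estimate for the hidden grains.

## 5 Conclusions

For Boolean models of balls with finitely many radii, at least two, we have determined the order of the statistical cost of digitization. The single scale $a^{d/(d+1)}$ governs recovery of the visible grains, sufficiency over the Lipschitz class $\Theta$, and the loss of relative entropy between distinct constant-intensity models. The results hold however heavily the grains overlap.

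Theorems 1 and 2 are sharp up to constants. Theorem 3 identifies the exponent, but leaves a factor $\varepsilon^{-\gamma}$ between its bounds. The lower bound in Theorem 2 uses intensities that vary in space, and it concerns insufficiency. We have not shown that the same condition is necessary for equivalence in the weaker sense of Le Cam's deficiency. Continuous size distributions and other grain shapes remain open.
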